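# Sharp Error Floors for Lightweight Vertical Federated Learning: A Two-Thirds Law for Model and Embedding Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices in vertical federated learning can prune their feature models to save computation and their embeddings to save communication. The convergence bound of Wang et al. for this scheme has an error floor that is linear in both pruning ratios and quadratic in the number of local steps. We introduce a randomized pruning rule and determine the optimal floor up to absolute constants. Under their Frobenius Hessian assumption, dropping a fraction $\beta$ of a $P$-dimensional embedding costs
$$\min\Big\{1,\ \frac{\sqrt{\min(\beta,1-\beta)}}{(1-\beta)^2\sqrt P}\Big\}$$
in place of $\beta$, with no factor for local steps. The floor tends to zero exactly when the number of retained entries grows faster than $P^{2/3}$. We prove a corresponding law for structured model pruning, and matching lower bounds for both. If budgets need only hold on average, $O(P^{2/3})$ entries per embedding give the rate of unpruned SGD, with no floor and no per-sample memory.

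## I. Introduction

Sensors in different parts of a building observe different attributes of the same events. Vertical federated learning (VFL) lets them train a joint predictor. Each client maps its attributes to an embedding with a feature model, and a server combines the embeddings with a head model. On small devices, both running the feature model and transmitting its output are expensive.

Wang et al. [1] proposed Lightweight VFL (LVFL), which prunes a fraction $\alpha$ of each feature model and a fraction $\beta$ of each embedding by magnitude. With $E$ local steps per round and $T$ steps in total, their Theorem 1 and Corollary 1 bound the average squared gradient by $O(1/(\eta T)+E^2(\alpha+\beta))$, where $\eta$ is the step size. This guarantee is small only when almost nothing is pruned.

We show that the true price of keeping $s$ out of $n$ units is
$$\rho_\omega(n,s)=\min\Big\{1,\ \frac{n\,\min(s,n-s)^{\omega}}{s^2}\Big\}.\tag{1}$$
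Here $\omega\in[\frac12,1]$ describes the Hessian spectrum. Smoothness gives $\omega=1$. A Frobenius bound, which [1] assumes for the head, gives $\omega=\frac12$. Our contributions are as follows.

1. We give a pruning rule that obeys the budgets of LVFL and replaces $E^2\alpha$ and $E^2\beta$ by $\rho_\omega$ and $\rho_{1/2}$ (Theorem 1 and Corollary 1).
2. With budgets imposed in expectation, we remove the floor. An $\varepsilon$-stationary point then costs $O(\min\{P^{2/3}\varepsilon^{-4},P^{5/6}\varepsilon^{-3}\})$ uploaded entries, for any number of samples (Theorem 2 and Corollary 2).
3. We prove that (1) is minimax optimal for both kinds of pruning. For embeddings, the lower bound also covers servers that reconstruct dense vectors from the pruned messages (Theorem 3).

All proofs are in the Appendix.

## II. Related Work

The analysis of LVFL builds on Compressed-VFL [2], whose floor is also proportional to $E^2$ times the squared compression error. The strongest nonconvex guarantee we know for compressed VFL is EF-VFL [3]. It removes the communication floor by storing a dense surrogate of every sample's embedding, and SplitLite [4] uses a related cache. These methods rely on revisiting samples, and their guarantees do not cover model pruning. The step size in [3] also shrinks with the retained fraction, so the total traffic it certifies is linear in $P$. The same holds for the $O(P\varepsilon^{-4})$ cost of unpruned SGD and the $O(P\varepsilon^{-3})$ cost of SPIDER [5]. Compression for saddle-point formulations of VFL is studied in [6].

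For training through a pruned model, the bounds in [7], [8] have floors proportional to the squared perturbation of the weights. MAST [9] instead proves convergence for an objective averaged over random masks. The Hessian spectrum has been used to analyze linear compression of gradients [10]. In our setting pruning occurs before a nonlinear map, so even unbiased pruning gives a biased gradient.

Several of our tools are classical. Sampling in proportion to magnitude goes back to Maurey [11]. Giving the mass of several entries to one survivor appears in pivotal sampling [12] and unbiased N:M sparsity [13], and our merging order is Huffman's. Lemma 1 combines a Stein-kernel identity (see [14]) with the Efron–Stein inequality and Landau's interpolation argument. The debiasing step is randomized multilevel Monte Carlo [15], previously applied to biased gradient oracles [16] and gradient compression [17]. What is new here is the law (1), its attainment in VFL, and the lower bounds.

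## III. System Model

There are $K$ clients and a server, indexed by $0$. For $\Theta=(\theta_0,\dots,\theta_K)$, the objective is
$$F(\Theta)=\mathbb E_\zeta f(\Theta;\zeta),\qquad f(\Theta;\zeta)=l\big(\theta_0,h_1(\theta_1;\zeta),\dots,h_K(\theta_K;\zeta);\zeta\big).$$
The sample $\zeta$ may come from a finite dataset or a stream. Taking $\zeta$ to be the entire dataset gives the full-gradient setting of the theorem in [1].

The parameters $\theta_k$ are divided into $n_k$ groups, called filters, and $h_k\in\mathbb R^{P_k}$. We put $h_0(\theta_0)=\theta_0$. As in [1], every party can evaluate $l$. The maps $l$ and $h_k$ are twice continuously differentiable.

We allow a constraint $\Theta\in\mathcal C=\prod_k\mathcal C_k$, with each $\mathcal C_k$ closed and convex, and start from $\Theta^0\in\mathcal C$. Stationarity is measured by
$$\mathcal G_\gamma(\Theta)=\gamma^{-1}\big(\Theta-\mathrm{proj}_{\mathcal C}(\Theta-\gamma\nabla F(\Theta))\big),$$
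which equals $\nabla F(\Theta)$ in the unconstrained setting of [1]. Let $\Delta=F(\Theta^0)-\inf_{\mathcal C}F<\infty$.

Training lasts $R$ rounds, with $T=RE$. In round $r$, client $k$ may keep $s_k^r=(1-\alpha_k^r)n_k$ filters and send $q_k^r=(1-\beta_k^r)P_k$ entries of each embedding. These budgets are prescribed positive integers.

## IV. Lightweighting by Merge Pruning

Let $x$ consist of groups $x_1,\dots,x_n$. Fix a budget $s$ and put $m=\min(s,n-s)$. Magnitude pruning $\mathcal T_s$ keeps the $s$ groups of largest Euclidean norm. *Merge pruning* works as follows.

1. Put each group in its own cell. The mass of a cell $c$ is $M_c=\sum_{i\in c}\|x_i\|$.
2. Repeatedly merge the two lightest cells until $s$ cells remain.
3. Leave singleton cells unchanged. Independently in each other cell of positive mass, choose $i\in c$ with probability $\|x_i\|/M_c$, and draw an independent $W_c\sim\mathrm{Unif}[0,2]$. Replace $x_i$ by $W_cM_c\,x_i/\|x_i\|$ and set the rest of the cell to zero.

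The output has mean $x$ and at most $s$ nonzero groups. There are at most $m$ non-singleton cells. Let $M$ be their largest mass, with $M=0$ if there are none, and define
$$\mathrm{err}_\omega(x,s)=\min\big\{\|x-\mathcal T_sx\|^2,\ m^\omega M^2/4\big\}.$$
Our operator $\mathcal P_s^\omega$ uses magnitude pruning if the first term attains the minimum, and merge pruning otherwise.

Before any merge there are more than $s$ cells, of total mass at most $\sqrt n\|x\|$. Hence $M\le2\sqrt n\|x\|/s$, and
$$\mathrm{err}_\omega(x,s)\le\rho_\omega(n,s)\|x\|^2.\tag{2}$$

**Algorithm 1 (round $r$).**

1. The parties draw a shared batch of $B$ independent samples.
2. Client $k$ forms $\hat\theta_k=\mathcal P^\omega_{s_k^r}(\theta_k^r)$, with mask $\mathbf m_k$ of retained filters. The server uses $\hat\theta_0=\theta_0^r$ and $\mathbf m_0=\mathbf 1$.
3. For each sample, client $k$ sends $\mathcal P^{1/2}_{q_k^r}(h_k(\hat\theta_k;\zeta))$. The server broadcasts these messages and $\theta_0^r$.
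4. Each party $k=0,\dots,K$ sets $\theta_k^{r,0}=\theta_k^r$. For $j=0,\dots,E-1$, it:
   - forms the sparse working model $w_k^j=\hat\theta_k+\mathbf m_k\odot(\theta_k^{r,j}-\theta_k^r)$;
   - computes the batch gradient $g_k^j$ at $w_k^j$, using its own embedding $h_k(w_k^j;\zeta)$ and the received embeddings of the others;
   - sets $\theta_k^{r,j+1}=\mathrm{proj}_{\mathcal C_k}\big(\theta_k^r-\eta\sum_{i\le j}g_k^i\big)$.
5. Set $\theta_k^{r+1}=\theta_k^{r,E}$.

**Feature Model Lightweighting.** The groups are filters, so pruning is structured. As in the recursion analyzed in [1] and in [8], dense weights are stored and receive the whole gradient. The budget limits the model at which that gradient is evaluated.

**Feature Embedding Lightweighting.** The groups are single entries. All pruning operations use independent randomness, and no embedding is kept after its round.

**Debiasing.** When budgets need only hold on average, we take $E=1$ and fix base budgets $s_k,q_k$. Level $i$ uses the budgets $\min(n_k,2^is_k)$ and $\min(P_k,2^iq_k)$. Let $I$ be the first level at which nothing is pruned.

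For one sample, let $g^{(i)}$ be the stacked gradient of Algorithm 1 at level $i$. Independently draw $\iota\in\{0,\dots,I\}$ with $\Pr(\iota=i)=\pi_i=2^{-5i/4}/8$ for $i\ge1$, and compute
$$\hat g=g^{(0)}+\mathbf 1_{\{\iota\ge1\}}\,\frac{g^{(\iota)}-g^{(\iota-1)}}{\pi_\iota}.\tag{3}$$
The debiased algorithm takes a projected step of size $\eta$ using the average of $B$ independent copies of (3).

## V. Convergence Analysis

We use two error measures.

**Communication Lightweighting Error:** $\tilde\Omega_k^r=\mathbb E\,\mathrm{err}_{1/2}(h_k(\hat\theta_k;\zeta),q_k^r)$. This never exceeds the squared magnitude-pruning error of the same embedding, which is the measure used in [1].

**Computation Lightweighting Error:** $\tilde\Psi_k^r=\mathbb E\,\mathrm{err}_\omega(\theta_k^r,s_k^r)$.

The following assumptions are those of [1], stated per sample as in [2]. They hold at all arguments, including pruned and rescaled ones. Unmarked matrix norms are operator norms.

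**Assumption 1 (Smoothness).** $\|\nabla^2f\|\le L$ and $\mathbb E_\zeta\|\nabla f-\nabla F\|^2\le\sigma^2$. In the full-gradient setting, $\sigma=0$.

**Assumption 2 (Bounded Hessian).** Each of the $K+1$ block rows of $\nabla^2l$ has Frobenius norm at most $H$.

**Assumption 3 (Bounded Embedding Gradients).** $\|\nabla_{\theta_k}h_k\|\le G_k$, with $G_0=1$. We write $\Gamma=\sum_{k=0}^KG_k^2$.

We call $\omega\in[\frac12,1]$ *admissible* if, for every $m$, the $m$ largest singular values of each client's block row of $\nabla^2f$ always sum to at most $Lm^\omega$. The value $\omega=1$ is admissible by Assumption 1. The value $\omega=\frac12$ is admissible when $L$ also bounds the Frobenius norms of these rows.

The main estimate controls the gradient at a pruned point.

**Lemma 1.** *Let $u$ be a $C^2$ function of a block vector $y$, with bounded Hessian. Let $\Pi$ be a coordinate projection with $\|\Pi\nabla^2u\|\le\lambda$ everywhere. Form $\hat y$ by applying $\mathcal P^\omega_{s_j}$ independently to the blocks $j\in\mathcal J$. Suppose that, everywhere and for all $m$ and $j\in\mathcal J$, the $m$ largest singular values of the $j$-th block row of $\nabla^2u$ sum to at most $\lambda m^\omega$. Then*
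$$\mathbb E\|\Pi(\nabla u(\hat y)-\nabla u(y))\|^2\le41\lambda^2\sum_{j\in\mathcal J}\mathrm{err}_\omega(y_j,s_j).$$

No third derivative is needed, and $\hat y$ may be far from $y$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\omega$ be admissible. Put $L'=L+2H\max_kG_k^2$ and suppose $\gamma=\eta E\le1/(8L')$. Then, for an absolute constant $C_1$, Algorithm 1 satisfies*
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\mathcal G_\gamma(\Theta^r)\|^2\le\frac{6\Delta}{\eta T}+\frac{42\sigma^2}{B}+\frac{C_1}R\sum_{r=0}^{R-1}\sum_{k=1}^K\big(L^2\tilde\Psi_k^r+\Gamma H^2\tilde\Omega_k^r\big).$$

The floor has no factor $E^2$. Its computation term carries $L^2$ because we differentiate the pruned model and account for the change in its Jacobian. Lemma 1 of [1] has no term for this change.

To express the floor through the ratios, we add the boundedness assumption of [1].

**Assumption 4 (Bounded Embedding and Model).** For $k\ge1$, $\mathbb E_\zeta\|h_k(\theta_k;\zeta)\|^2\le\delta^2$ for all $\theta_k$, and the iterates satisfy $\mathbb E\|\theta_k^r\|^2\le\mu^2$.

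The second condition is automatic if $\mathcal C_k$ lies in the ball of radius $\mu$. Inequality (2) now gives the following.

**Corollary 1.** *Under Assumptions 1–4, the last term in Theorem 1 is at most*
$$\frac{C_1}R\sum_{r=0}^{R-1}\sum_{k=1}^K\Big(L^2\mu^2\rho_\omega(n_k,s_k^r)+\Gamma H^2\delta^2\rho_{1/2}(P_k,q_k^r)\Big).$$

We always have $\rho_\omega(n,(1-\alpha)n)\le4\alpha$, so the dependence on the ratios is never worse in order than in [1]. With problem constants held fixed, the floors compare as follows.

| Pruning regime | Bound of [1] | Corollary 1 |
|---|---|---|
| Embedding, $\beta\le\frac12$ | $E^2\beta$ | $\sqrt{\beta/P}$ |
| Embedding, $P^{2/3}\le q\le P/2$ | $E^2$ | $P/q^{3/2}$ |
| Model, $\alpha\le\frac12$ | $E^2\alpha$ | $\alpha^\omega/n^{1-\omega}$ |
| Model, $n^{1/(2-\omega)}\le s\le n/2$ | $E^2$ | $n/s^{2-\omega}$ |

For $\omega=\frac12$, the error falls like $s^{-3/2}$ while the cost grows like $s$. This makes debiasing inexpensive.

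**Theorem 2.** *Let Assumptions 1–4 hold. Suppose that $\omega=\frac12$ is admissible or that the models are not pruned. Put*
$$V=L^2\mu^2\sum_{k:\,s_k<n_k}\frac{n_k}{s_k^{3/2}}+\Gamma H^2\delta^2\sum_{k=1}^K\frac{P_k}{q_k^{3/2}},\qquad\bar\sigma^2=\sigma^2+C_2V,$$
*where $C_2$ is an absolute constant. The estimator (3) is unbiased. In expectation, it uses at most $2s_k$ active filters and $2q_k$ uploaded entries at client $k$. For $\eta\le1/(2L)$, the debiased algorithm satisfies*
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\mathcal G_\eta(\Theta^r)\|^2\le\frac{4\Delta}{\eta R}+\frac{6\bar\sigma^2}B.$$
*Without constraints, the right side can be replaced by $2\Delta/(\eta R)+\eta L\bar\sigma^2/B$.*

With $s_k=\lceil n_k^{2/3}\rceil$ and $q_k=\lceil P_k^{2/3}\rceil$, the quantity $V$ is bounded independently of all dimensions. Both pruning ratios can therefore tend to one while the rate of unpruned SGD is retained.

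**Corollary 2.** *Let $P_k=P$ and $0<\varepsilon\le1$. Treat $K$, $\Delta$ and the constants in Assumptions 1–4 as fixed. A point with $\mathbb E\|\mathcal G_{1/(2L)}\|^2\le\varepsilon^2$ can be found in $O(\varepsilon^{-2})$ rounds, without per-sample memory, using an expected*
$$O\big(\min\{P^{2/3}\varepsilon^{-4},\ P^{5/6}\varepsilon^{-3}\}\big)$$
*uploaded entries.*

## VI. Lower Bounds

### A. Comparison with Magnitude Pruning

The pruning rule has to change to obtain Corollary 1. Take one client with the constant embedding $h=\delta P^{-1/2}(1,\dots,1)$. Let $e$ be the normalized indicator of the entries dropped by magnitude pruning, with ties broken in a fixed order. The head $l=\frac H4(\theta_0-\langle e,h\rangle)^2$ satisfies Assumption 2.

Started at $\theta_0=0$, the server sees a zero gradient and never moves. Yet $\|\nabla F\|^2=H^2\delta^2\beta/4$ in every dimension.

### B. Optimality of the Floor

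Algorithms below learn about the head and feature models by evaluating their values and derivatives. They may be randomized and have unlimited memory.

The *width* of a head evaluation is the number of nonzero entries in the sparsest client embedding supplied to it. For $K\ge2$ and a common budget $q$, all evaluations in LVFL and Algorithm 1 have width at most $q$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following properties. In (a)–(c), the problems are unconstrained and satisfy our assumptions with $K=2$, $P_k=P$, $L=H$, $\Gamma=1$ and $\sigma=0$.*

*(a) Let $1\le q<P$. For every algorithm whose head evaluations have width at most $q$, there is a problem on which its output satisfies*
$$\mathbb E\|\nabla F\|^2\ge cH^2\delta^2\rho_{1/2}(P,q).$$

*(b) The same bound holds in the following streaming model. For each fresh sample, each client sends only $q$ entries, with positions and rescalings determined by their magnitudes and independent randomness. The server may process all messages arbitrarily. It may evaluate the head at up to $\frac12\exp(\min\{\sqrt P,P-q\}/288)$ arbitrary points, including dense ones.*

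*(c) Let $P\ge8$. Suppose a gradient estimator is unbiased on all these problems, and its largest evaluation width has expectation at most $q$. Then on some problem its variance is at least $cH^2\delta^2(\lfloor P^{2/3}\rfloor/q-1)$.*

*(d) Let $1\le s<n$, $\omega\in[\frac12,1]$ and $0<\gamma\le1/L$. Take $K=1$ and $\mathcal C_0=\mathbb R$, and let $\mathcal C_1$ be the ball of radius $\mu$ in $\mathbb R^n$. For every algorithm that evaluates the feature model only at $s$-sparse weights, there is a problem satisfying our assumptions, with $\sigma=0$ and $\omega$ admissible, on which its output in $\mathcal C$ satisfies*
$$\mathbb E\|\mathcal G_\gamma\|^2\ge cL^2\mu^2\rho_\omega(n,s).$$

Parts (a) and (d) match the two terms of Corollary 1 at every budget. Part (c) shows that the exponent $2/3$ is necessary for dimension-free variance in Theorem 2. EF-VFL avoids (a) and (b) by building dense surrogates over repeated visits to a sample.

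## VII. Conclusion

We determined the minimax error floors of embedding pruning and model pruning in VFL, and attained both with one pruning rule. Under a Frobenius Hessian bound, the critical budget is the two-thirds power of the dimension. The same budget, imposed on average, suffices to remove the floor.

The gains in dimension hold at fixed curvature constants, and for model pruning they require $\omega<1$. We do not claim optimal dependence on $K$, or optimality of the total cost in Corollary 2. Our absolute constants are large, and we have not tested the method experimentally.

## Appendix

### A. Proof of Lemma 1

Let $X$ and $Y$ be the sums of $\mathrm{err}_\omega(y_j,s_j)$ over the magnitude-pruned and merge-pruned blocks, respectively. Put $\bar y=\mathbb E\hat y$. Then $\|\bar y-y\|^2=X$, and
$$\xi:=\hat y-\bar y=\sum_c(W_cv_c-\bar v_c).$$
The sum runs over the randomized cells. Here $v_c$ is the chosen group rescaled to norm $M_c$, and $\bar v_c=\mathbb Ev_c$. The summands are independent, centered and disjointly supported.

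*Step 1: matrix bounds.* Let $Z=4\lambda Y$ and let $A$ be any value of $\nabla^2u$. For any vectors $b_c$ supported in cell $c$ with $\|b_c\|\le M_c$, we claim that
$$\Big|\sum_c\langle b_c,Av_c\rangle\Big|\le Z,\qquad\sum_c\|\Pi Av_c\|^2\le\lambda Z.\tag{4}$$

Consider one block, with parameters $m$ and $M$. By disjointness, $\sum_cv_cb_c^\top$ has rank at most $m$ and norm at most $M^2$. Von Neumann's trace inequality bounds this block's contribution to the first sum by $\lambda m^\omega M^2$.

Let $Q$ be the matrix with columns $v_c$ from this block, so $\|Q\|\le M$. Writing $\|\cdot\|_*$ for the nuclear norm,
$$\|\Pi AQ\|_F^2\le\|\Pi AQ\|\,\|AQ\|_*\le(\lambda M)(\lambda m^\omega M).$$
Summing over blocks proves (4).

*Step 2: variance.* For $W\sim\mathrm{Unif}[0,2]$ and a $C^1$ vector function $\kappa$, Cauchy–Schwarz gives
$$\mathbb E\|\kappa(W)-\kappa(0)\|^2\le\mathbb E[W]\int_0^2\|\kappa'\|^2=2\,\mathbb E\|\kappa'(W)\|^2.$$
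The Efron–Stein inequality bounds the variance of a function $g$ of independent inputs by $\sum_c\mathbb E\|g-g_c\|^2$, whenever $g_c$ does not depend on input $c$. Take $g=\Pi\nabla u(\hat y)$, and obtain $g_c$ by setting $W_c=0$, which also removes the dependence on $v_c$. By (4),
$$\mathbb E\|g-\mathbb Eg\|^2\le2\,\mathbb E\sum_c\|\Pi\nabla^2u(\hat y)v_c\|^2\le8\lambda^2Y.\tag{5}$$

*Step 3: bias of function values.* Hold the law of $\xi$ fixed and define $D(z)=\mathbb Eu(z+\xi)-u(z)$ for all $z$. Fubini's theorem gives
$$\mathbb E[W(\kappa(W)-\kappa(0))]=\mathbb E[(2-W^2/2)\kappa'(W)],\qquad\mathbb E[\kappa(W)-\kappa(0)]=\mathbb E[(2-W)\kappa'(W)].$$
For $t\in[0,1]$,
$$\frac d{dt}\mathbb Eu(z+t\xi)=\sum_c\mathbb E\langle W_cv_c-\bar v_c,\nabla u(z+t\xi)\rangle.$$
In term $c$, regard the gradient as a function $\kappa(W_c)$. The vector $\kappa(0)$ is independent of the centered vector $W_cv_c-\bar v_c$, so we may subtract it. The two identities then give
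$$\frac d{dt}\mathbb Eu(z+t\xi)=t\,\mathbb E\sum_c\big\langle(2-W_c^2/2)v_c-(2-W_c)\bar v_c,\ \nabla^2u(z+t\xi)v_c\big\rangle.$$
All terms involve the Hessian at the same point. The first vector in term $c$ is supported in that cell and has norm at most $4M_c$. By (4), the derivative has absolute value at most $4tZ$. Hence $|D(z)|\le2Z$ for every $z$.

*Step 4: bias of gradients.* Let $e$ be a unit vector in the range of $\Pi$. Then $|e^\top\nabla^2D\,e|\le2\lambda$, so for every $t>0$,
$$4Z\ge D(z+te)-D(z-te)\ge2t\langle\nabla D(z),e\rangle-2\lambda t^2.$$
Optimizing over $t$ and $e$ gives $\|\Pi\nabla D(z)\|^2\le8\lambda Z=32\lambda^2Y$. Taking $z=\bar y$,
$$\|\mathbb Eg-\Pi\nabla u(y)\|^2\le\lambda^2\big(\sqrt{32Y}+\sqrt X\big)^2\le33\lambda^2(X+Y).$$
Adding (5) completes the proof. ∎

### B. Proof of Theorem 1

We use the following projection fact [19, Theorem 10.9]. If $x$ lies in a closed convex set and $v$ is fixed, then $\|x-\mathrm{proj}(x-tv)\|$ is nondecreasing in $t>0$, and its ratio to $t$ is nonincreasing.

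*Step 1: descent.* This step is standard; compare [18]. Let $\Theta^+=\mathrm{proj}_{\mathcal C}(\Theta-\gamma\bar g)$ with $\gamma\le1/(2L)$. Put $p=(\Theta-\Theta^+)/\gamma$ and $d=\bar g-\nabla F(\Theta)$. The projection satisfies $\langle\bar g,p\rangle\ge\|p\|^2$, so smoothness gives
$$F(\Theta^+)\le F(\Theta)-\tfrac34\gamma\|p\|^2+\gamma\|d\|\|p\|\le F(\Theta)-\tfrac\gamma2\|p\|^2+\gamma\|d\|^2.\tag{6}$$
Since $\|\mathcal G_\gamma(\Theta)\|\le\|p\|+\|d\|$,
$$\|\mathcal G_\gamma(\Theta)\|^2\le\frac4\gamma\big(F(\Theta)-F(\Theta^+)\big)+6\|d\|^2.\tag{7}$$

*Step 2: error at the start of a round.* Fix a round and drop its index. For a sample $\zeta$, let $\Phi$ be the exact embeddings of the pruned model $\hat\Theta$. Let $\hat\Phi_k$ be party $k$'s view, in which the other clients' embeddings are pruned. Define
$$e_k(\zeta)=\|\nabla_kf(\hat\Theta;\zeta)-\nabla_kf(\Theta;\zeta)\|+G_k\|\nabla_kl(\hat\Phi_k;\zeta)-\nabla_kl(\Phi;\zeta)\|.$$

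Apply Lemma 1 to $f$, conditionally on $(\Theta,\zeta)$, with $\lambda=L$ and $\Pi$ the identity. Then apply it to $l$, conditionally on $(\hat\Theta,\zeta)$, with $\lambda=H$, exponent $\frac12$, and $\Pi$ the projection onto block $k$. The second application is valid because $m$ singular values of a matrix with Frobenius norm at most $H$ sum to at most $H\sqrt m$. We obtain
$$\mathbb E\sum_{k=0}^Ke_k(\zeta)^2\le82\,\mathcal E,\qquad\mathcal E:=\sum_{k=1}^K\big(L^2\tilde\Psi_k+\Gamma H^2\tilde\Omega_k\big).\tag{8}$$

For the batch, put
$$e_k=\Big\|\frac1B\sum_b\nabla_kf(\Theta;\zeta_b)-\nabla_kF(\Theta)\Big\|+\frac1B\sum_be_k(\zeta_b).$$
Independence of the samples and Jensen's inequality give $\mathbb E\sum_ke_k^2\le2\sigma^2/B+164\mathcal E$.

*Step 3: local steps.* Move party $k$'s model from $\hat\theta_k$ to $w$. This changes $\nabla_kf$ by at most $L\|w-\hat\theta_k\|$. It changes $\nabla_kl$ by at most $HG_k\|w-\hat\theta_k\|$, in both the exact and the pruned view. The chain rule therefore gives
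$$\|g_k^j-\nabla_kF(\Theta)\|\le e_k+L'\|w_k^j-\hat\theta_k\|.$$

Let $d_k$ be the maximum of the left side over $j$, and let $\mathcal G_{\gamma,k}$ be block $k$ of $\mathcal G_\gamma(\Theta)$. Nonexpansiveness and the projection fact yield
$$\|w_k^j-\hat\theta_k\|\le\|\theta_k^{r,j}-\theta_k^r\|\le\gamma(\|\mathcal G_{\gamma,k}\|+d_k).$$
As $\gamma L'\le\frac18$, it follows that $d_k\le(8e_k+\|\mathcal G_{\gamma,k}\|)/7$.

*Step 4: summation.* A round is a projected step with $\bar g_k=E^{-1}\sum_jg_k^j$. Thus
$$\|d\|^2\le\sum_kd_k^2\le\frac{128\sum_ke_k^2+2\|\mathcal G_\gamma(\Theta)\|^2}{49}.$$
Substituting in (7) and rearranging,
$$\|\mathcal G_\gamma(\Theta^r)\|^2\le\frac{196}{37\gamma}\big(F(\Theta^r)-F(\Theta^{r+1})\big)+21\sum_ke_k^2.$$
Take expectations, sum over $r$, and use $\gamma R=\eta T$. This proves the theorem with $C_1=21\cdot164$. ∎

### C. Proofs of Theorem 2 and Corollary 2

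*Theorem 2.* Averaging (3) over $\iota$ telescopes to $g^{(I)}=\nabla f(\Theta;\zeta)$, so the estimator is unbiased given $(\Theta,\zeta)$. Since $\sum_{i\ge1}2^{-i/4}<5.3$, its expected cost relative to the base budget is at most
$$1+\sum_{i\ge1}\pi_i(2^i+2^{i-1})<2.$$

We have $\rho_{1/2}(n,s)\le n/s^{3/2}$ and $\rho_{1/2}(n,n)=0$. By (2) and (8),
$$\mathbb E\|g^{(i)}-\nabla f\|^2\le82V2^{-3i/2},\qquad\mathbb E\|g^{(i)}-g^{(i-1)}\|^2\le8\cdot82V2^{-3i/2}.$$
Consequently,
$$\mathbb E\|\hat g-\nabla f\|^2\le164V+2\sum_{i=1}^I\frac{\mathbb E\|g^{(i)}-g^{(i-1)}\|^2}{\pi_i}\le164(1+64\cdot5.3)V=:C_2V.$$

The batch error thus satisfies $\mathbb E\|d\|^2\le\bar\sigma^2/B$, and summing (7) gives the first bound. Without constraints, smoothness and unbiasedness give
$$\mathbb EF(\Theta^{r+1})\le\mathbb EF(\Theta^r)-\frac\eta2\mathbb E\|\nabla F(\Theta^r)\|^2+\frac{L\eta^2\bar\sigma^2}{2B},$$
which sums to the second bound. ∎

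*Corollary 2.* Leave the models unpruned. Take $q_k=\lceil P^{2/3}\rceil$ and $\eta=1/(2L)$, and let $R$ and $B$ be sufficiently large multiples of $\varepsilon^{-2}$. Output a uniformly random iterate. Theorem 2 gives cost $O(P^{2/3}\varepsilon^{-4})$, which is the smaller term when $\varepsilon\ge P^{-1/6}$.

Otherwise use the SPIDER recursion [5] with period $J=\lceil P^{-1/6}/\varepsilon\rceil$. Every $J$ rounds, reset $\bar g$ to the average of $B$ copies of (3). In each other round, add to $\bar g$ the average of $\nabla f(\Theta^r;\zeta)-\nabla f(\Theta^{r-1};\zeta)$ over $J$ fresh samples, computed without pruning.

Within a period, the errors $d^r$ form a martingale. Its increments after the reset have second moment at most $L^2\eta^2\mathbb E\|p^{r-1}\|^2/J$. Hence
$$\sum_r\mathbb E\|d^r\|^2\le\frac{R\bar\sigma^2}B+\frac14\sum_r\mathbb E\|p^r\|^2.$$
By (6), $\sum_r\mathbb E\|p^r\|^2\le2\Delta/\eta+2\sum_r\mathbb E\|d^r\|^2$. Therefore $\sum_r\mathbb E\|d^r\|^2\le2R\bar\sigma^2/B+\Delta/\eta$.

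Now (7) bounds the average of $\mathbb E\|\mathcal G_\eta\|^2$ by $10\Delta/(\eta R)+12\bar\sigma^2/B\le\varepsilon^2$. The expected cost is
$$O\big(\lceil R/J\rceil BP^{2/3}+RJP\big)=O(P^{5/6}\varepsilon^{-3}).\qquad∎$$

### D. Proof of Theorem 3

We first build a function that sparse evaluations cannot detect. Below, $C$ denotes absolute constants.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac13,\infty)$. For $s<n$ and $a\in\{\pm n^{-1/2}\}^n$, put $\nu=2/\omega\in[2,4]$, $\tau=\sqrt{\rho_\omega(n,s)}/4$, and
$$U_a(y)=\chi\big(\|y-a\|_\nu^\nu/\tau^\nu\big)\,\chi\big(1-\langle a,y\rangle\big).$$

**Lemma 2.**

*(i) $U_a(y)=1$ whenever $\|y-a\|\le\tau/2$.*

*(ii) $\|\nabla U_a\|\le C/\tau$, and the $j$ largest singular values of $\nabla^2U_a$ sum to at most $Cj^\omega/\tau^2$. For $\omega=\frac12$, also $\|\nabla^2U_a\|_F\le C/\tau^2$.*

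*(iii) Let $y$ lie in the closed support of $U_a$. If $s\le n/4$, then $\sum_{i\notin S}a_iy_i\ge\frac16$ for every set $S$ of size $s$. If $s>n/4$, at most $(n-s)/3$ indices satisfy $a_iy_i\le0$.*

*In particular, $U_a$ vanishes near every $s$-sparse vector.*

*Proof.* For (i), use $\|\cdot\|_\nu\le\|\cdot\|_2$ and $\tau\le\frac14$. Both arguments of $\chi$ are then at most $\frac14$.

For (ii), put $z=(y-a)/\tau$. On the support, $\|z\|_\nu\le1$, so $\sum_i|z_i|^{2\nu-2}\le1$. This gives the gradient bound. The Hessian consists of four rank-one terms of norm at most $C/\tau^2$, and a diagonal matrix with entries bounded by $C|z_i|^{\nu-2}/\tau^2$. By Hölder's inequality, any $j$ of the numbers $|z_i|^{\nu-2}$ sum to at most $j^{2/\nu}=j^\omega$. For $\nu=4$, their squares sum to at most $1$.

For (iii), first let $s\le n/4$. Then $\tau\le\sqrt n\,s^{1/\nu-1}/4$, and Hölder's inequality gives
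$$\sum_{i\in S}a_iy_i\le\frac sn+\frac{s^{1-1/\nu}}{\sqrt n}\,\tau\le\frac12.$$
The claim follows because $\langle a,y\rangle\ge\frac23$ on the support.

If $s>n/4$, then $\tau^\nu\le(n-s)n^{-\nu/2}$. Each index with $a_iy_i\le0$ contributes at least $n^{-\nu/2}$ to $\|y-a\|_\nu^\nu$, and this sum is at most $\tau^\nu/3$. ∎

Each part of the theorem uses two problems, indexed by $\phi\in\{0,\pi/2\}$, and a small absolute constant $c_0>0$.

*Part (a).* Apply Lemma 2 with $(n,s,\omega)=(P,q,\frac12)$. Take constant embeddings $h_k=\delta a_k$ with $a_k\in\{\pm P^{-1/2}\}^P$, and let
$$l_\phi=c_0H\delta^2\tau^2\sin\Big(\frac{\theta_0}{\delta\tau}+\phi\,U_{a_1}(h_1/\delta)\,U_{a_2}(h_2/\delta)\Big).$$
By Lemma 2(ii) and the chain rule, $\|\nabla^2l_\phi\|_F\le Cc_0H\le H$. At the true embeddings both factors $U$ equal $1$, so
$$\partial_{\theta_0}F_\phi=c_0H\delta\tau\cos\big(\theta_0/(\delta\tau)+\phi\big).$$
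Hence, at every point,
$$\|\nabla F_0\|^2+\|\nabla F_{\pi/2}\|^2=(c_0H\delta\tau)^2.\tag{9}$$

The two heads agree near every input of width at most $q$. The output therefore has the same law on both problems, and (9) proves the claim.

*Part (b).* Use the same construction, with $a_1,a_2$ drawn uniformly and independently for each sample. The objectives $F_\phi$ do not change. All entry magnitudes are equal, so the transmitted positions and rescalings are independent of the signs.

Consider the run with $\phi=0$, in which the head does not depend on $a_1,a_2$. Fix one server evaluation, with first embedding argument $\delta y$. Conditionally on the server's history, the $P-q$ unsent signs of that sample's $a_1$ are independent and uniform. We bound the probability that $y$ lies in the support of $U_{a_1}$.

- If $q\le P/4$, membership requires $\|y\|\le1+P^{1/4}\tau\le2P^{1/4}$. By Lemma 2(iii), it also requires the unsent coordinates to contribute at least $\frac16$ to $\langle a_1,y\rangle$. Hoeffding's inequality bounds the probability by $e^{-\sqrt P/288}$.
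- If $q>P/4$, membership requires $y$ to match at least two thirds of the unsent signs. Hoeffding's inequality bounds the probability by $e^{-(P-q)/18}$.

By a union bound, with probability at least $\frac12$ no evaluation meets the support. On this event the two runs, coupled through the same randomness, output the same $\theta_0$. Equation (9) again proves the claim.

*Part (c).* Use the problems of (a) with budget $q_*=\lfloor P^{2/3}\rfloor$, for which $\rho_{1/2}(P,q_*)=1$. Run the estimator at $\theta_0=0$ on both problems with the same randomness. Let $N$ be the difference of the two estimates of $\partial_{\theta_0}F$.

Unbiasedness gives $\mathbb EN=c_0H\delta/4$. The runs agree unless some evaluation has width above $q_*$, so Markov's inequality gives $\Pr(N\ne0)\le q/q_*$. By Cauchy–Schwarz,
$$\mathrm{Var}\,N\ge(\mathbb EN)^2(q_*/q-1).$$
One of the two estimates has variance at least $\frac14\mathrm{Var}\,N$.

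*Part (d).* Apply Lemma 2 with $(n,s,\omega)$ and put $\Lambda=64\mu/\tau$. Define
$$h_1(\theta_1)=\big(\phi\,U_a(\theta_1/\mu),\ \sin(\langle a,\theta_1\rangle/\Lambda)\big),$$
$$l(\theta_0,h)=c_0L\mu^2\tau^2\sin\Big(\frac{\theta_0}{\mu\tau}+h^{(1)}\Big)-\frac{L\Lambda^2}2h^{(2)}.$$
Assumptions 2–4 hold with finite constants. For small $c_0$, the first term of $F_\phi$ has gradient norm at most $L\mu$, and its $j$ largest Hessian singular values sum to at most $Lj^\omega/2$. The second term has a rank-one Hessian of norm at most $L/2$. Thus Assumption 1 holds and $\omega$ is admissible.

The head does not depend on $\phi$, and the feature models agree near all $s$-sparse weights. The output therefore has the same law on both problems. It remains to show that, at each $\Theta\in\mathcal C$, the two values of $\|\mathcal G_\gamma\|^2$ sum to at least a constant times $(L\mu\tau)^2$.

If $\|\theta_1-\mu a\|\le\mu\tau/2$, then $U_a(\theta_1/\mu)=1$. As in (9), the squared $\theta_0$-components sum to $(c_0L\mu\tau)^2$.

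Otherwise, write $\theta_1-\nabla_1F_\phi/L=z+ta$, where $\|z\|\le2\mu$ and
$$t=\frac\Lambda2\cos\big(\langle a,\theta_1\rangle/\Lambda\big)\ge\frac{16\mu}\tau.$$
This vector lies outside $\mathcal C_1$, and its projection is within $2\mu\|z\|/t\le\mu\tau/4$ of $\mu a$. By the projection fact in Appendix B,
$$\|\mathcal G_\gamma\|\ge\|\mathcal G_{1/L}\|\ge L\mu\tau/4.$$
Since $\tau^2=\rho_\omega(n,s)/16$, the proof is complete. ∎
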